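# THE WEAKEST SECOND-ORDER CONDITION ON THE CONSTRAINTS FOR THE EXACT PENALTY PROPERTY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization problems in a Hilbert space with finitely many $C^2$ equality and inequality constraints and a cost function with Lipschitz gradient. We determine all values of the first two derivatives of the constraints at a local solution which guarantee that the penalty is exact there, whatever the cost function and the higher order terms of the constraints. The answer consists of a spanning condition and a lower bound for certain Morse indices along second-order feasible directions. It requires neither an error bound nor 2-regularity. In finite dimensions its failure is always witnessed by a polynomial problem.

*Mathematics Subject Classification:* 90C26, 90C30, 90C46, 90C48.

*Keywords:* Abnormal point, constraint qualification, exact penalty, Hilbert space, Morse index.

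## 1. Introduction and the main results

Exact penalization, which goes back to Eremin [8] and Zangwill [16], replaces a constrained problem by a single unconstrained one; see [6], [7] for surveys. The penalty is exact at a point for all Lipschitz cost functions if and only if the constraints satisfy a linear error bound there [7]. Zaslavski [17], [18] found that less is needed when the cost function is smooth. For one equation, the penalty remains exact at a critical point of the constraint if the Hessian is indefinite, although the error bound fails. For one inequality, a single negative direction of the Hessian suffices.

These conditions involve only two derivatives of the constraint at the solution. In this paper we find the weakest condition of this kind for an arbitrary finite system of equalities and inequalities.

Let $X\ne\{0\}$ be a real Hilbert space. In $X$ and in $\mathbb R^m$ we write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $d(\cdot,\cdot)$ for the inner product, the norm and the distance to a set. Put $B(r)=\{x\in X:\|x\|\le r\}$. Fix $E\subset M=\{1,\dots,m\}$ and set
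$$K=\{\eta\in\mathbb R^m:\ \eta_i=0\ (i\in E),\ \eta_i\le0\ (i\notin E)\},\qquad K^\circ=\{\mu\in\mathbb R^m:\ \mu_i\ge0\ (i\notin E)\}.$$
For a mapping $g$ with values in $\mathbb R^m$ put $Z=g^{-1}(K)$ and $p(x)=d(g(x),K)$. We compare the problems
$$f(x)\to\min,\quad x\in Z,\tag{$P$}$$
$$f(x)+\lambda p(x)\to\min.\tag{$P_\lambda$}$$
In local questions we discard the inactive constraints and place the point under study at the origin.

A *jet* is a pair $(A,H)$, where $A:X\to\mathbb R^m$ is bounded and linear and $H:X\times X\to\mathbb R^m$ is bounded, bilinear and symmetric. We write $Q(x)=H(x,x)/2$ and $H_\mu=\langle\mu,H\rangle$. A *realization* of the jet is a $C^2$ mapping $g$, defined near $0$, with
$$g(0)=0,\qquad g'(0)=A,\qquad g''(0)=H.$$
A *cost function* for $g$ is a function $f$ which has a Lipschitz gradient near $0$ and for which $0$ is a local solution of $(P)$. The penalty is *exact* if $0$ is a local solution of $(P_\lambda)$ for some $\lambda>0$. This does not depend on the norm used to define $p$. A *Lagrange multiplier* is a vector $\nu\in K^\circ$ with $f'(0)+A^*\nu=0$.

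The cones of first-order and second-order feasible directions are
$$T=\{u\in X:\ Au\in K\},\qquad T_2=\{u\in T:\ Q(u)\in K+AX\}.$$
For $I\subset M$ let $\mathbb R^I$ be the space of vectors in $\mathbb R^m$ which vanish outside $I$. The subscript $I$ denotes the projection onto $\mathbb R^I$. Put $K(I)=\{\eta\in K:\eta_I=0\}$. A pair $(u,I)$ is *admissible* if
$$u\ne0,\qquad E\subset I\subset M,\qquad Au\in K(I),\qquad Q(u)\in K(I)+AX.$$
Thus the constraints in $I$ can stay active, up to second order, along a parabola with direction $u$. For such a pair set
$$V(u,I)=\{v\in\ker A_I:\ H_I(u,v)\in A_IX\},$$
$$Y(u,I)=\{\mu\in\mathbb R^I:\ A^*\mu=0\ \text{ and }\ H_\mu(u,v)=0\text{ for all }v\in\ker A_I\}.$$
We use the following conditions on the jet.

**(G)** The closed convex hull of $T_2$ is $T$.

**(H)** For each admissible pair $(u,I)$ and each nonzero $\mu\in Y(u,I)\cap K^\circ$, the form $H_\mu$ is negative definite on some subspace of $V(u,I)$ of dimension $\dim Y(u,I)$.

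**(H′)** Condition (H) holds for all jets $(A,\tilde H)$ with $\|\tilde H-H\|$ sufficiently small.

In (H′) the operator $A$ is not perturbed. If $\dim X<\infty$, then (H′) is the same as (H) by Lemma 2.1.

For equality constraints with $A=0$, condition (G) says that the zeros of $Q$ span a dense subspace. Condition (H) then says that at each zero $u\neq0$ of $Q$, and for each $\mu\neq0$ orthogonal to the range of $Q'(u)$, the Morse index of $H_\mu$ on $\ker Q'(u)$ is at least the corank of $Q'(u)$.

Our main results are the following two theorems.

**Theorem 1.1.** *For a jet $(A,H)$ the following properties are equivalent.*

(a) *The penalty is exact for every realization and every cost function.*

(b) *Conditions (G) and (H′) hold.*

*If $\dim X<\infty$, they are also equivalent to each of the following.*

(c) *Conditions (G) and (H) hold.*

(d) *The penalty is exact for every polynomial realization and every polynomial $f$ for which $0$ is a strict local solution of $(P)$.*

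It is classical that exactness requires a Lagrange multiplier, and that a multiplier satisfying the second-order sufficient condition yields exactness [12]. The next theorem identifies the jets for which a multiplier alone is enough.

**Theorem 1.2.** *For a jet $(A,H)$ the following properties are equivalent.*

(a) *For every realization and every cost function, the penalty is exact if and only if a Lagrange multiplier exists.*

(b) *Condition (H′) holds.*

*If $\dim X<\infty$, then (H′) may be replaced by (H), and (a) may be restricted to polynomial $f$ and $g$.*

Necessity in these theorems refers to the class of all realizations. A particular system, such as two copies of one linear equation, may have an exact penalty although (H) fails, but this cannot be read from its first two derivatives at the point. The class of cost functions cannot be enlarged to Hölder gradients: consider the constraint $x_1x_2=0$ in $\mathbb R^2$ and $f(x)=-x_1x_2\|x\|^{\alpha-1}$ with $0<\alpha<1$.

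For one constraint we recover the conditions of [17], [18], which are therefore optimal.

**Theorem 1.3.** *Let $m=1$. For an equality constraint, (G) and (H′) both hold if and only if $A\ne0$ or $Q$ takes values of both signs. For an inequality constraint, they both hold if and only if $A\neq0$ or $Q$ takes a negative value.*

Theorem 1.1 also gives a global result on approximate solutions.

**Theorem 1.4.** *Let $g:X\to\mathbb R^m$ be continuous, let $f:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and bounded below, and let $f_*=\inf_Zf<\infty$. Assume that:*

(i) *every sequence with $p(x_k)\to0$ and $\limsup f(x_k)\le f_*$ has a convergent subsequence;*

(ii) *at each solution of $(P)$ where some constraint is active, $f$ has a Lipschitz gradient nearby, the active constraints are $C^2$ nearby, and their jet satisfies (G) and (H′).*

*Then there is $\Lambda_0>0$ such that the infimum in $(P_\lambda)$ equals $f_*$ for all $\lambda\ge\Lambda_0$. Moreover, for each $\epsilon>0$ there is $\delta>0$ such that every $x$ with $f(x)+\lambda p(x)\le f_*+\delta$ for some $\lambda\ge\Lambda_0$ lies within $\epsilon$ of a solution of $(P)$.*

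Theorems 1.3 and 1.4 contain the main theorems of [18]. Indeed, assumption (A1) of [18] makes a ball compact, so $X$ is finite-dimensional there, and (i) follows from coercivity.

The last theorem describes the typical situation for arbitrarily degenerate gradients.

**Theorem 1.5.** *Let $X=\mathbb R^n$ and fix $A$.*

1. *Condition (H) holds for an open set of $H$ whose complement has measure zero.*
2. *Let $E=M$, $AX\ne\mathbb R^m$ and $n\ge m+2$. Then for almost every $H$ and every realization, no estimate $d(x,Z)\le Cp(x)$ holds near $0$, and the penalty is exact for all cost functions if and only if $0$ is not an isolated point of $Z$.*

**Example 1.6.** Let $l\ge3$ and consider the equations
$$\langle x_i,x_j\rangle+r_{ij}(x)=0,\qquad 1\le i<j\le l,\quad x=(x_1,\dots,x_l)\in(\mathbb R^q)^l,$$
where the $C^2$ remainders $r_{ij}$ vanish at $0$ together with two derivatives. The penalty is exact at $0$ for all remainders and all cost functions if and only if
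$$q\ge1+\binom{l-1}2 .$$

Indeed, (G) holds because $T_2$ contains all tuples with one nonzero vector. Let $u\in T_2$ contain exactly $k\ge1$ nonzero vectors. Then $Y(u,M)$ consists of the symmetric matrices $\mu$ with zero diagonal supported on the other $l-k$ indices. The index of $H_\mu$ on $V(u,M)$ is $q-k$ times the number of negative eigenvalues of $\mu$, and the least value of this number for $\mu\neq0$ is one. So (H) means that $q\ge k+\binom{l-k}2$ for $1\le k\le\min\{q,l-2\}$. The case $k=1$ is the strongest.

We now compare these results with earlier work. Under the Mangasarian–Fromovitz condition, and in finite dimensions under Gfrerer's second-order sufficient condition for metric subregularity [9], [10], one has $T_2=T$ and (H) is vacuous. Any condition which implies a linear error bound forces $T_2=T$.

The closest work on several constraints without an error bound is that of Avakov, Arutyunov and Izmailov [4]. They give a first-order sufficient condition for exactness under 2-regular equality constraints. In our notation, 2-regularity means that $Y(u,M)=\{0\}$ for all admissible pairs, and we claim no novelty for the sufficiency part of Theorem 1.2 in that case. The systems of Example 1.6 are not 2-regular and have no linear error bound.

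The comparison of a Morse index with a corank comes from the theory of abnormal extrema of Agrachev and of Arutyunov [1], [2]. Condition (H) makes this comparison along directions. Made at the point itself, it would require $q\ge\binom l2$ in Example 1.6. Passing to the limit in second-order conditions for penalized problems is a method of Arutyunov and Zaslavski; see [2], [18]. Tangent directions without 2-regularity are studied in [3], and Lemma 2.5(i) belongs to that circle of ideas. By that lemma, (G) becomes Guignard's condition [11] when (H′) holds. Necessity over all data with given derivatives is used for other properties in [9], [10], and the gluing in Section 3 is in the spirit of [5].

## 2. Auxiliary results

The letter $C$ denotes positive constants which may change from line to line. The cones $K(I)+AX$ are polyhedral, hence closed. Besides Farkas' lemma we use two known facts.

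*Hoffman's bound* [14]. There is $C$ such that $d(x,T)\le C\,d(Ax,K)$ for all $x\in X$.

*Stegall's variational principle* [15]. If $F$ is lower semicontinuous and bounded below on a closed ball of $X$, then there are arbitrarily small $e\in X$ for which $F+\langle e,\cdot\rangle$ attains its minimum on this ball.

If $g$ is a realization and $\nu\in K^\circ$, then $\langle\nu,g(x)\rangle\le\|\nu\|p(x)$. Hence, for $x$ near $0$,
$$-\langle\nu,Ax\rangle\ge-\|\nu\|\,\big(p(x)+C\|x\|^2\big).\tag{2.1}$$

When $I$ is given, we write $N=\ker A_I$ and denote by $P$ the orthogonal projection of $\mathbb R^m$ onto $\mathbb R^I\ominus A_IX$. For an admissible pair put $V=V(u,I)$, $Y=Y(u,I)$ and $W=PH(u,N)$. The definitions give an orthogonal decomposition and a formula for the codimension of $V$ in $X$:
$$\mathbb R^I=A_IX\oplus W\oplus Y,\qquad V=\{v\in N:PH(u,v)=0\},\qquad \operatorname{codim}V=|I|-\dim Y.\tag{2.2}$$

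An *obstruction* is a quadruple $(u,I,\mu,S)$ such that $(u,I)$ is admissible, $\mu\in Y\cap K^\circ$ is a unit vector, $S\subset V$ is a closed subspace of codimension less than $|I|$ in $X$, and $H_\mu(v,v)\ge0$ on $S$. We may always rescale $u$ to have norm one.

**Lemma 2.1.** *Condition (H) fails if and only if there is an obstruction. If $\dim X<\infty$, then (H) implies (H′).*

*Proof.* Suppose that (H) fails for $(u,I)$ and a unit vector $\mu$. Take a subspace of $V$ of maximal dimension $j<\dim Y$ on which $H_\mu$ is negative definite. Its $H_\mu$-orthogonal complement $S$ in $V$ has codimension $j$ in $V$, and $H_\mu$ is nonnegative on $S$ by maximality. By (2.2) we have an obstruction.

Conversely, in an obstruction $\dim(V/S)<\dim Y$. A subspace of $V$ on which $H_\mu$ is negative definite meets $S$ trivially, so (H) fails.

Let $\dim X<\infty$ and let jets $(A,H^k)$ with $H^k\to H$ have obstructions $(u_k,I_k,\mu_k,S_k)$, $\|u_k\|=1$. Along a subsequence $I_k$ is constant, $u_k$ and $\mu_k$ converge, and $S_k$ converges in a Grassmannian. All the defining relations pass to the limit and give an obstruction for $(A,H)$. □

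In infinite dimensions the next lemma replaces this passage to the limit.

**Lemma 2.2.** *Let $E\subset I\subset M$, and let $\mu\in K^\circ\cap\mathbb R^I$ be a unit vector with $A^*\mu=0$. Suppose that there are unit vectors $u_k$, closed subspaces $S_k$ of codimension less than $|I|$, and numbers $\epsilon_k\to0$ such that*
$$Au_k\to\xi\in K(I),\qquad Q(u_k)\to\zeta\in K(I)+AX,\tag{2.3}$$
$$|H_\mu(u_k,v)|\le\epsilon_k\|v\|\quad(v\in N),\tag{2.4}$$
$$\|A_Iv\|+\|PH(u_k,v)\|\le\epsilon_k\|v\|,\qquad H_\mu(v,v)\ge-\epsilon_k\|v\|^2\quad(v\in S_k).\tag{2.5}$$
*Then (H′) fails.*

*Proof.* Since $\xi\in AX$, we may change $u_k$ by $o(1)$ so that $Au_k=\xi$. Then $u_k\in N$ and $\|u_k\|\to1$.

Denote by $\Pi_L$ the orthogonal projection onto a subspace $L$. Since $\|v-\Pi_Nv\|\le C\|A_Iv\|$, the operators $\mathrm{id}+(\Pi_N-\mathrm{id})\Pi_{S_k}$ tend to the identity in norm. They map $S_k$ into $N$. Replacing $S_k$ by its image and enlarging $\epsilon_k$, we may assume that $S_k\subset N$ and that (2.3)–(2.5) still hold with $\epsilon_k\to0$.

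Fix $k$ and put $u=u_k$, $S_0=S_k\cap u^\perp$ and $N_0=(N\cap u^\perp)\ominus S_0$. Define a symmetric bilinear mapping $H^k$ by the following formulas, in which $v,v'\in u^\perp$:
$$H^k(u,u)=2\zeta,\qquad H^k(v,v')=H(v,v')+\epsilon_k\langle v,v'\rangle\mu,$$
$$H^k(u,v)=H(u,v)-PH(u,\Pi_{S_0}v)-H_\mu(u,\Pi_{N_0}v)\,\mu.$$
Then $\|H^k-H\|\to0$, and $(u,I)$ is admissible for $(A,H^k)$.

The subspace $S=\mathbb Ru\oplus S_0$ has codimension at most that of $S_k$. Since $P\zeta=0$, the mapping $PH^k(u,\cdot)$ vanishes on $S$. Since $P\mu=\mu$, the functional $H^k_\mu(u,\cdot)$ vanishes on $S$. It also vanishes on $N_0$, and hence on $N=S\oplus N_0$. Finally, for $v\in S_0$ and $\alpha\in\mathbb R$,
$$H^k_\mu(\alpha u+v,\alpha u+v)=H_\mu(v,v)+\epsilon_k\|v\|^2\ge0.$$
Thus $(u,I,\mu,S)$ is an obstruction for $(A,H^k)$. □

The next lemma is the main step in the proof of sufficiency.

**Lemma 2.3.** *Assume (H′). Let $g$ be a realization and let $L>0$. Then there are $\Lambda,\rho>0$ with the following property. Let $\lambda\ge\Lambda$, and let $y\in B(\rho)$ be a local minimizer of $\phi+\lambda p$, where $\phi'$ is $L$-Lipschitz near $y$. If some $\nu\in K^\circ$ satisfies*
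$$\|\nu\|\le L,\qquad \|\phi'(y)+A^*\nu\|\le L\|y\|,\qquad \lambda p(y)-\langle\nu,Ay\rangle\le L\|y\|^2,\tag{2.6}$$
*then $y\in Z$.*

*Proof.* Otherwise there are such data $\lambda_k,y_k,\phi_k,\nu_k$ with $\lambda_k\to\infty$, $y_k\to0$ and $y_k\notin Z$. Put $r_k=\|y_k\|>0$ and $u_k=y_k/r_k$. Along a subsequence, $Au_k\to\xi$, $Q(u_k)\to\zeta$, and the set
$$I_0=E\cup\{i:\ g_i(y_k)\ge0\}$$
does not depend on $k$. Put $J=\{i:\xi_i=0\}$. We verify the hypotheses of Lemma 2.2.

By (2.1) and (2.6), $p(y_k)=o(r_k^2)$. Applying (2.1) to each coordinate of $\nu_k$ separately, we see that each number $-\nu_{k,i}(Ay_k)_i$ is at least $-Cr_k^2$. Their sum is at most $Lr_k^2$ by (2.6). Hence each of them is $O(r_k^2)$, and
$$\nu_{k,i}=O(r_k)\qquad(i\notin J).\tag{2.7}$$

We have $p(y_k)=\|g_{I_0}(y_k)\|$ and $g(y_k)-g_{I_0}(y_k)\in K(I_0)$. By Taylor's formula,
$$r_kAu_k+r_k^2Q(u_k)+o(r_k^2)\in K(I_0).$$
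Division by $r_k$ and by $r_k^2$ gives $\xi\in K(I_0)$ and $\zeta\in K(I_0)+AX$. Choose a maximal set $I$ with $I_0\subset I\subset J$ and $\zeta\in K(I)+AX$. Then (2.3) holds. We claim that
$$\ker A_I=\ker A_J.\tag{2.8}$$

If not, there is $v\in\ker A_I$ such that $A_Jv$ has a positive coordinate. Take $\eta\in K(I)\cap(\zeta+AX)$. Let $\alpha\ge0$ be the largest number for which $(\eta+\alpha Av)_i\le0$ for all $i\in J$. Equality holds for some $j\in J\setminus I$. Since $\xi_i<0$ outside $J$, we have $\eta+\alpha Av+\alpha'\xi\in K(I\cup\{j\})$ for large $\alpha'$. As $\xi\in AX$, this contradicts the maximality of $I$. Thus (2.8) holds, and so $\|A_Jv\|\le C\|A_Iv\|$ for all $v$.

Put $\mu_k=g_{I_0}(y_k)/p(y_k)$. We may assume that $\mu_k$ converges to a unit vector $\mu\in K^\circ\cap\mathbb R^I$. Near $y_k$ we have $p\le\|g_{I_0}\|$, with equality at $y_k$. Therefore $y_k$ is a local minimizer of $\phi_k+\lambda_k\|g_{I_0}\|$, and the second term is $C^2$ near $y_k$. The first-order condition and (2.6)–(2.8) give
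$$|\langle\mu_k,g'(y_k)v\rangle|=\lambda_k^{-1}|\langle\phi_k'(y_k),v\rangle|\le C\lambda_k^{-1}\big(\|A_Iv\|+r_k\|v\|\big)\quad(v\in X).\tag{2.9}$$
Also, in the operator norm,
$$g'(y_k)=A+r_kH(u_k,\cdot)+o(r_k).\tag{2.10}$$
Letting $k\to\infty$ in (2.9), we get $A^*\mu=0$. Taking $v\in N$ in (2.9) and dividing by $r_k$, we get (2.4).

The subspace $S_k=\{v:\ g_I'(y_k)v\in\mathbb R\mu_k\}$ has codimension less than $|I|$. For $v\in S_k$ the left side of (2.9) equals $\|g_I'(y_k)v\|$. Hence, uniformly in $v\in S_k$,
$$\|A_Iv+r_kH_I(u_k,v)\|\le o(1)\big(\|A_Iv\|+r_k\|v\|\big).$$
It follows that $\|A_Iv\|\le Cr_k\|v\|$. Applying $P$ to the vector on the left, we then obtain $\|PH(u_k,v)\|\le o(1)\|v\|$.

Finally, for $v\in S_k$ the vector $g_{I_0}'(y_k)v$ is parallel to $g_{I_0}(y_k)$, and the Hessian of the Euclidean norm vanishes in the radial direction. Since $\phi_k'$ is $L$-Lipschitz, minimality along the line $y_k+\mathbb Rv$ yields
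$$L\|v\|^2+\lambda_k\langle\mu_k,g''(y_k)(v,v)\rangle\ge0.$$
This completes the verification of (2.5). Lemma 2.2 now contradicts (H′). □

Put $\omega(u)=d(Q(u),K+AX)$. This function is continuous and homogeneous of degree two, and $T_2=\{u\in T:\omega(u)=0\}$.

**Lemma 2.4.** *Assume (H′) and let $g$ be a realization. There is $\Lambda>0$ with the following property. Let $u\in T$, $\|u\|=1$, $\ell\in X$, $\|\ell\|\le1/4$ and*
$$\beta:=\langle\ell,u\rangle+\Lambda\omega(u)\le1/16.$$
*Then for all small $t>0$ there is $z_t\in Z\cap B(2t)$ with*
$$t\langle\ell,z_t\rangle+\|z_t-tu\|^2\le\beta t^2+o(t^2).$$

*Proof.* Take $\Lambda$ from Lemma 2.3 with $L=14$, and put
$$\psi_t(x)=t\langle\ell,x\rangle+\|x-tu\|^2+\Lambda p(x).$$
Choose $w$ with $d(Aw+Q(u),K)=\omega(u)$. Since $Au\in K$, Taylor's formula gives $\psi_t(tu+t^2w)\le\beta t^2+o(t^2)$.

By Stegall's principle there is $e_t$ with $\|e_t\|\le t^2$ such that $\psi_t+\langle e_t,\cdot\rangle$ has a minimizer $z_t$ on $B(3t)$. Then $\psi_t(z_t)\le\beta t^2+o(t^2)$. The number $\sigma=\|z_t\|/t$ therefore satisfies
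$$(\sigma-1)^2\le\sigma/4+1/16+o(1),$$
so $1/2<\sigma<2$ for small $t$. In particular, $z_t$ is a local minimizer.

For $\phi(x)=\langle t\ell+e_t,x\rangle+\|x-tu\|^2$ we have
$$\|\phi'(z_t)\|\le7t\le14\|z_t\|,\qquad \Lambda p(z_t)\le t^2\le4\|z_t\|^2.$$
Lemma 2.3 with $\nu=0$ shows that $z_t\in Z$. □

By Taylor's formula, every tangent direction of $Z$ at $0$ belongs to $T_2$. The first part of the next lemma is the converse.

**Lemma 2.5.** *Assume (H′).*

(i) *For every realization and every $u\in T_2$ there are points $z_t\in Z$ with $z_t=tu+o(t)$ as $t\to0^+$.*

(ii) *Let $g(x)=Ax+Q(x)$, and let $\langle\ell,\cdot\rangle$ be nonnegative on $T_2$. Then $\langle\ell,z\rangle\ge-C\|z\|^2$ for all $z\in Z$ near $0$.*

*Proof.* Assertion (i) is Lemma 2.4 with $\ell=0$.

In (ii) we may assume that $\|\ell\|\le1/4$. If $z\in Z$, then $\omega(z)=0$ and $d(Az,K)\le\|Q(z)\|$. By Hoffman's bound, for $z\in Z$ near $0$ there is $z'\in T$ with
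$$\|z'-z\|\le C\|z\|^2,\qquad\omega(z')\le C\|z\|^3.\tag{2.11}$$

We claim that for each $u\in T$ and $\epsilon>0$ there is $\tilde u\in T$ with
$$\omega(\tilde u)\le\epsilon,\qquad\|\tilde u-u\|^2\le16\Lambda\omega(u).$$
If $\omega(u)=0$, take $\tilde u=u$. If $\|u\|^2\le16\Lambda\omega(u)$, take $\tilde u=0$. Otherwise assume by homogeneity that $\|u\|=1$, apply Lemma 2.4 with $0$ in place of $\ell$, and take $\tilde u=z_t'/t$ with $t$ small. This proves the claim.

Iterating the claim with $\epsilon=4^{-j}\omega(u)$, $j=1,2,\dots$, we obtain a Cauchy sequence whose limit lies in $T_2$. Hence $d(u,T_2)\le8(\Lambda\omega(u))^{1/2}$ on $T$. Together with (2.11), this gives
$$\langle\ell,z\rangle\ge-C\|z\|^{3/2}\qquad(z\in Z\text{ near }0).\tag{2.12}$$

Suppose that $\beta=\langle\ell,u\rangle+\Lambda\omega(u)<0$ for a unit vector $u\in T$. Lemma 2.4 then gives $z_t\in Z\cap B(2t)$ with $\langle\ell,z_t\rangle\le\beta t+o(t)$, contrary to (2.12). Thus $\|u\|\langle\ell,u\rangle\ge-\Lambda\omega(u)$ for all $u\in T$. Taking $u=z'$ and using (2.11), we obtain (ii). □

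The last lemma is the main step in the proof of necessity. It produces a curve along which the constraints are violated by at most a multiple of $t^8$, while feasible points very close to the curve have slack at least of order $t^7$.

**Lemma 2.6.** *Let $(u,I,\mu,S)$ be an obstruction with $\|u\|=1$. There are $a\in u^\perp$, a polynomial realization $g$ and $C_0>0$ such that, with the notation*
$$t=\langle x,u\rangle,\qquad\gamma(t)=tu+t^2a,\qquad y=x-\gamma(t),\qquad s(x)=-\sum_{i\in I}g_i(x),$$
*we have*
$$t^7\le C_0\big(s(x)+\|y\|^2\big)\quad\text{for all }x\in Z\text{ near }0,\tag{2.13}$$
$$p(\gamma(t))\le\|g_I(\gamma(t))\|\le2t^8\quad\text{for all small }t>0.\tag{2.14}$$

*Proof.* Choose $w$ with $Aw+Q(u)\in K(I)$ and put $a=w-\langle w,u\rangle u$. Then
$$Ax+Q(x)=\big[c(t)+Ay+tH(u,y)+Q(y)\big]+O(\|x\|^3),\tag{2.15}$$
where
$$c(t)=(t-\langle w,u\rangle t^2)Au+t^2(Aw+Q(u)).$$
We have $c_I\equiv0$, and $c(t)\in K$ for small $t>0$. For $i\notin I$ let $g_i$ be the $i$-th coordinate of the bracket in (2.15).

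Put $D=H_I(u,\cdot)$, and let $P_0,P_W,P_Y$ be the projections onto the three summands in (2.2). Since $P_YD$ vanishes on $N$, there is a linear mapping $\Gamma:\mathbb R^I\to\mathbb R^I$ with $P_YD=\Gamma A_I$. Since $\dim(V/S)\le\dim Y-1$, there is a bounded linear mapping $R:X\to Y\cap\mu^\perp$ with $V\cap\ker R=S$. Define
$$b=(A_Iy+tP_0Dy)+tP_WDy+t^2Ry,\qquad h=b+Q_I(y)+t^8\mu,\qquad g_I=h+t\Gamma h.$$
Since $t\Gamma h=tP_YDy+O(\|x\|^3)$, formula (2.15) shows that $g$ is a realization. On the curve $y=0$ we have $g_I=t^8(\mu+t\Gamma\mu)$, and (2.14) follows.

Let $x\in Z$ be near $0$ and write $s=s(x)$. Then $\|g_I(x)\|\le s$. Inequality (2.13) is clear if $t\le0$ or $\|y\|>t^3$. Assume therefore that $t>0$ and $\|y\|\le t^3$.

We have $\|h\|\le2s$ and $\langle\mu,g(x)\rangle\le0$. Since $b\perp\mu$,
$$\tfrac12H_\mu(y,y)+t^8=\langle\mu,h\rangle=\langle\mu,g(x)\rangle-t\langle\mu,\Gamma h\rangle\le Cts.\tag{2.16}$$
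The vector $b$ is the projection of $h-Q_I(y)$ onto $\mu^\perp$, so $\|b\|\le C(s+\|y\|^2)$. Its three summands are mutually orthogonal. Hence
$$\|A_Iy\|+\|P_WDy\|+\|Ry\|\le C\big(t\|y\|+t^{-2}(s+\|y\|^2)\big).$$
The operator $(A_I,P_WD,R)$ has finite rank and kernel $S$. Therefore $d(y,S)$ obeys the same bound. As $H_\mu$ is nonnegative on $S$ and $\|y\|\le t^3$,
$$H_\mu(y,y)\ge-C\|y\|\,d(y,S)\ge-Ct\,(s+\|y\|^2).$$
Substituting this in (2.16) and dividing by $t$, we obtain (2.13). □

## 3. Proofs of Theorems 1.1 and 1.2

The two theorems share four steps.

*Step 1. Exactness implies that a multiplier exists, and under (H′) the converse holds.*

For $v\in T$ we have $p(tv)=O(t^2)$ as $t\to0^+$. Exactness therefore gives $\langle f'(0),v\rangle\ge0$ on $T$, and Farkas' lemma yields a multiplier.

Conversely, assume (H′), let $\nu$ be a multiplier, and let $f(0)=0$. By (2.1) there are $r,C_1>0$ such that $f\ge0$ on $Z\cap B(r)$ and
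$$f(x)\ge-\|\nu\|p(x)-C_1\|x\|^2\qquad(x\in B(r)).\tag{3.1}$$
Suppose that the penalty is not exact. Then there are $x_k\to0$ with $f(x_k)+kp(x_k)<0$. Put
$$F_k(x)=f(x)+4C_1\|x-x_k\|^2+kp(x).$$
By Stegall's principle there is $e_k$ with $\|e_k\|\le\|x_k\|$ and $2r\|e_k\|<-F_k(x_k)$ such that $F_k+\langle e_k,\cdot\rangle$ has a minimizer $y_k$ on $B(r)$. Then $F_k(y_k)<0$, so $y_k\notin Z$.

For $k\ge\|\nu\|$, inequality (3.1) gives $\|y_k-x_k\|<\|y_k\|/2$, whence
$$\|y_k\|/2<\|x_k\|<3\|y_k\|/2.$$
Thus $y_k\to0$, and for large $k$ the point $y_k$ is a local minimizer of $\phi_k+kp$, where
$$\phi_k(x)=f(x)+4C_1\|x-x_k\|^2+\langle e_k,x\rangle.$$
The gradients $\phi_k'$ are uniformly Lipschitz near $0$. Since $f'(0)=-A^*\nu$, we have $\|\phi_k'(y_k)+A^*\nu\|\le C\|y_k\|$ and
$$kp(y_k)-\langle\nu,Ay_k\rangle\le kp(y_k)+f(y_k)+C\|y_k\|^2\le C\|y_k\|^2.$$
Lemma 2.3 gives $y_k\in Z$ for large $k$, a contradiction.

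*Step 2. If (H) fails, there is a polynomial problem with a strict local solution at $0$, a multiplier and no exact penalty.*

Apply Lemmas 2.1 and 2.6, and put
$$f(x)=2C_0\big(s(x)+\|y\|^2\big)-t^7.$$
Let $x\in Z$ be near $0$. Then $f(x)\ge|t|^7$ by (2.13) and the inequality $s(x)\ge0$. If $t=0$, then $f(x)\ge2C_0\|x\|^2$. So $0$ is a strict local solution. The vector equal to $2C_0$ on $I$ and to zero elsewhere is a multiplier. By (2.14), for every fixed $\lambda$ and all small $t>0$,
$$(f+\lambda p)(\gamma(t))=-t^7+O(t^8)<0.$$

*Step 3. If (H′) fails, there is a $C^2$ problem with a multiplier and no exact penalty.*

Let $H^k\to H$, where each jet $(A,H^k)$ has an obstruction. We may assume that the set $I$ is the same for all $k$. Lemma 2.6 provides realizations $g^k$ of these jets, curves $\gamma_k$ and constants $C_k$.

Choose smooth functions $\chi,\theta:X\to[0,1]$, each a smooth function of $\|x\|^2$. Let $\chi=1$ for $1/2\le\|x\|\le2$ and $\chi=0$ outside $1/3<\|x\|<3$. Let $\theta(0)=1$ and $\theta=0$ outside $B(1)$. We choose numbers $\tau_k>0$ with $\tau_{k+1}<\tau_k/10$, each small enough for the estimates below. With $g^0(x)=Ax+Q(x)$, put
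$$g(x)=g^0(x)+\sum_{k\ge1}\chi(x/\tau_k)\big(g^k(x)-g^0(x)\big).$$
For small $\tau_k$, the derivative of order $j=0,1,2$ of the $k$-th term is bounded by
$$C\big(\|H^k-H\|+1/k\big)\tau_k^{2-j},$$
with $C$ independent of $k$. The supports are disjoint and each term vanishes near $0$. Hence the series converges in $C^2$, and $g$ is a realization of $(A,H)$.

Put $s=-\sum_{i\in I}g_i$ and $x_k=\gamma_k(\tau_k)$. Let $B_k$ be the ball with center $x_k$ and radius $\tau_k^{11/3}$. For small $\tau_k$ this ball lies in the region where $\chi(x/\tau_k)=1$, so $g=g^k$ on $B_k$. Moreover, the coordinates of Lemma 2.6 satisfy $t\ge\tau_k/2$ and $\|y\|\le2\tau_k^{11/3}$ there. By (2.13), again for small $\tau_k$,
$$s(x)\ge C_k^{-1}(\tau_k/2)^7-4\tau_k^{22/3}\ge\tau_k^{15/2}\qquad(x\in Z\cap B_k).\tag{3.2}$$
Define
$$f(x)=s(x)-\sum_{k\ge1}\tau_k^{15/2}\,\theta\big(\tau_k^{-11/3}(x-x_k)\big).$$
The terms of this series have disjoint supports and $C^2$ norms $O(\tau_k^{1/6})$. Hence $f$ is $C^2$ and $f'(0)=s'(0)$, so a multiplier exists. By (3.2), $f\ge0=f(0)$ on $Z$. On the other hand, (2.14) gives, for every fixed $\lambda$ and all large $k$,
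$$f(x_k)+\lambda p(x_k)\le-\tau_k^{15/2}+2(\sqrt m+\lambda)\tau_k^8<0.$$

Steps 1–3 and Lemma 2.1 prove Theorem 1.2.

*Step 4. Under (H′), condition (G) implies exactness, and its failure gives a quadratic counterexample.*

Let (G) hold, and let $f$ be a cost function for some realization. By Lemma 2.5(i), $f'(0)$ is nonnegative on $T_2$, and hence on $T$. Farkas' lemma gives a multiplier, and the penalty is exact by Step 1.

If (G) fails, the separation theorem gives $\ell\in X$ which is nonnegative on $T_2$ and negative at some point of $T$. Take $g(x)=Ax+Q(x)$. By Lemma 2.5(ii), for large $C$ the function $f(x)=\langle\ell,x\rangle+C\|x\|^2$ has a strict local minimum on $Z$ at $0$. There is no multiplier, so the penalty is not exact.

Steps 3 and 4 prove the equivalence of (a) and (b) in Theorem 1.1. In finite dimensions, (b) and (c) are equivalent by Lemma 2.1, (a) implies (d), and (d) implies (c) by Steps 2 and 4. □

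## 4. Proofs of Theorems 1.3–1.5

*Proof of Theorem 1.3.* If $A\ne0$, then $T_2=T$ and all the spaces $Y(u,I)$ are trivial, whatever $H$ is. Let $A=0$.

Suppose that the stated sign condition holds. It persists under small changes of $H$. If $Y(u,I)\ne\{0\}$, then $\dim Y(u,I)=1$ and $V(u,I)=X$, so (H′) holds. If $x\notin T_2$, choose $v$ with $Q(v)Q(x)<0$. The line $x+\mathbb Rv$ contains zeros of $Q$ on both sides of $x$. This proves (G).

If the sign condition fails, then $T_2$ is the closed subspace $\{u:H(u,\cdot)=0\}$. So (G) forces $H=0$, and then (H) fails for every $u\neq0$ with $I=\{1\}$. □

*Proof of Theorem 1.4.* We use the standard passage from local to global exactness; compare [7]. By (i), the solution set $\Omega$ is nonempty and compact, and for every open $U\supset\Omega$ there is $\delta_U>0$ such that
$$f(x)\le f_*+\delta_U\ \text{ and }\ p(x)\le\delta_U\quad\text{imply}\quad x\in U.\tag{4.1}$$
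The penalty is exact at each point of $\Omega$. This is trivial if no constraint is active, and follows from Theorem 1.1 otherwise. By compactness, there are an open set $U\supset\Omega$ and $\Lambda>0$ with $f+\Lambda p\ge f_*$ on $U$.

Increase $\Lambda$ so that $\Lambda\delta_U\ge f_*-\inf_Xf$. Then (4.1) shows that $f+\Lambda p\ge f_*$ on all of $X$. Put $\Lambda_0=\Lambda+1$. If $\lambda\ge\Lambda_0$ and $f(x)+\lambda p(x)\le f_*+\delta$, then $p(x)\le\delta$ and $f(x)\le f_*+\delta$. It remains to apply (4.1) to the $\epsilon$-neighborhood of $\Omega$. □

*Proof of Theorem 1.5.* 1. Openness follows from Lemma 2.1. For each $I\supset E$, the mapping $(u,H)\mapsto PH(u,u)$, defined for $u\in N\setminus\{0\}$, is a submersion onto $\mathbb R^I\ominus A_IX$. By the parametric Sard theorem, for almost every $H$ zero is a regular value of $u\mapsto PH(u,u)$. By (2.2), this gives $Y(u,I)=\{0\}$ for all admissible pairs.

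2. Here $T=\ker A$, and $T_2$ is the common zero set in $T$ of $k=m-\operatorname{rank}A\ge1$ quadratic forms. Also $\dim T-k=n-m\ge2$. By Bertini's theorem, for almost every $H$ these forms define a smooth complete intersection of positive dimension in the complex projective space of $T$. Such a variety is irreducible, and its homogeneous ideal is generated by the given forms [13, Ch. II, Theorem 8.18 and Exercise 8.4]. Fix such an $H$ which also satisfies (H).

We have $T_2\ne T$. A linear error bound would make every direction in $T$ tangent to $Z$, so no such bound holds.

If $T_2=\{0\}$, then $0$ is isolated in $Z$. A linear function which does not vanish identically on $T$ is then a cost function without a multiplier, and the penalty is not exact.

If $T_2\neq\{0\}$, then $0$ is not isolated, by Lemma 2.5(i). The variety has a smooth real point, so its real points are Zariski dense in it. A linear form on $T$ which vanishes on $T_2$ therefore belongs to an ideal generated by quadratic forms, and must be zero. Thus $T_2$ spans $T$. Since $T_2=-T_2$, condition (G) holds, and Theorem 1.1 applies. □
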